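\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ht}{\mathtt{H}}
\newcommand{\Lt}{\mathtt{L}}
\newcommand{\bH}{\beta_{\Ht}}
\newcommand{\bL}{\beta_{\Lt}}
\newcommand{\gH}{\gamma_{\Ht}}
\newcommand{\gL}{\gamma_{\Lt}}
\newcommand{\dH}{\delta_{\Ht}}
\newcommand{\dL}{\delta_{\Lt}}
\newcommand{\qhl}{q_{\mathtt{HL}}}
\newcommand{\qlh}{q_{\mathtt{LH}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Competitive Exclusion in Bi-Virus SIS Epidemics under Mutation and Time-Varying Protection: A Classification of Contact Networks}
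\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a susceptible-infected-susceptible (SIS) epidemic with two mutating strains on a strongly connected network of groups. The strains share one contact matrix, their rates do not depend on the group, and protection is equally effective against both. Protection adoption may vary arbitrarily across groups and in time. Suppose that one strain has the larger reproduction number, counting mutation as a loss, and does not mutate into its rival. If this strain has the larger transmission rate, then the rival dies out for all such rates and all behaviors if and only if the contact matrix is diagonally symmetrizable and has no negative eigenvalue. If it has the smaller transmission rate, the same holds if and only if the matrix is diagonally symmetrizable and has exactly one positive eigenvalue. Under bi-directional mutation, the stationary ratio of the strains is a sharp one-sided bound for the ratio of their long-run peaks on the first class of networks, and of their long-run troughs on the second. Finally, on a two-group bipartite network with suitable costs, fast Smith learning can eliminate a strain with a larger transmission rate and a slightly larger reproduction number, from an open set of initial states.
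\end{abstract}

\section{Introduction}

When two variants of a virus circulate together, a basic question for a policy-maker is which of them will remain. The standard answer is the competitive exclusion principle: the variant with the larger reproduction number wins \cite{BT}. Versions of it hold for bi-virus SIS models on static networks \cite{Prakash,LiuPare}. Measures such as masks and distancing scale both reproduction numbers by the same factor, so one expects them to change the size of an epidemic and leave the winner unchanged.

Maitra, Hota and Srivastava \cite{MHS} confirmed this expectation at the equilibria of a well-mixed model with mutation and game-theoretic protection. Their strain $\Ht$ has a larger transmission rate and a larger reproduction number than their strain $\Lt$. They showed that the strains cannot coexist when mutation runs only from $\Lt$ to $\Ht$, that $\Ht$ is lost when mutation runs only the other way and exceeds a threshold, and that under bi-directional mutation the equilibrium ratio of the strains is independent of protection. They left the extension to networks open. Other recent work couples a well-mixed bi-virus model to replicator dynamics \cite{CPG}. Coexistence is known to arise when seasonal forcing or feedback control treats the two strains differently \cite{Martcheva,GYA}, and the short-term advantage of a variant is known to depend on its generation time \cite{Blanquart}.

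We ask whether protection that treats the strains \emph{identically} can change the long-run outcome on a network. We assume that the strains share a strongly connected contact matrix $A$ and have group-independent rates. We make no assumption on behavior beyond measurability, so our positive results cover every learning rule and every policy, whether or not it converges.

Our main result (Theorem \ref{thm:main}) classifies all such networks, including directed ones. Call $A$ \emph{assortative} if it is diagonally symmetrizable and has no negative eigenvalue, and \emph{disassortative} if it is diagonally symmetrizable and has exactly one positive eigenvalue. The exclusion of $\Lt$ found in \cite{MHS} holds for all admissible rates and all behaviors if and only if $A$ is assortative. The exclusion of $\Ht$ above the mutation threshold holds in the same sense if and only if $A$ is disassortative. Both hold if and only if $A$ has rank one. The ordering of the transmission rates, which is irrelevant to exclusion in a well-mixed population, thus decides which class of networks is needed.

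Under bi-directional mutation we prove sharp one-sided bounds on the long-run composition of the epidemic on these two classes (Theorem \ref{thm:ratio}). We also show that a reversal needs no external forcing. On a two-group bipartite network with suitable costs and nearly equal reproduction numbers, fast Smith learning keeps $\Lt$ endemic from an open set of initial states, although $\Lt$ is absent from every stationary Nash equilibrium (Theorem \ref{thm:smith}).

These results rest on a comparison theorem for the linear system $\dot u=\beta D(t)Au$, where $D(t)$ is nonnegative and diagonal. It implies that growth per unit of $\beta$ is nondecreasing in $\beta$ on assortative networks and nonincreasing on disassortative ones. Two lines of earlier work are closest to it.

The first is static. Hill and Longini \cite{HL} conjectured spectral conditions for convexity and concavity of $D\mapsto\rho(DA)$. This map is convex for assortative $A$ \cite{Friedland,Cairns} and concave for disassortative $A$ \cite{DDZ}. These two facts compare the limits $\beta\to0$ and $\beta\to\infty$ of our monotone quantity (Remark \ref{rem:static}).

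The second concerns monotonicity of principal eigenvalues in the forcing frequency. It was proved for parabolic operators in \cite{LLPZ} and for periodic symmetric Metzler matrices in \cite{LLS}; see \cite{Speidel} for temporal networks. Our matrix $D(t)A$ is not symmetric, and its symmetrizer changes with time. If the symmetrized contact matrix factors as $F^\top F$ with $F$ entrywise nonnegative, then $Fu$ solves a symmetric system and the periodic case follows from \cite{LLS}. With five or more groups, an assortative matrix need not have such a factorization \cite{BSM}, and on disassortative networks the monotonicity has the opposite sign. Each class therefore needs its own Lyapunov function, and we construct both so that they also handle mutation.

Section \ref{sec:model} sets up the model. Section \ref{sec:bi} contains the comparison theorem and treats bi-directional mutation. Section \ref{sec:uni} proves the classification, and Section \ref{sec:game} studies Smith learning. Section \ref{sec:example} gives an exactly solvable example, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

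\subsection{Notation and Background}

Inequalities between vectors are entrywise, and $u\gg0$ means that all entries are positive. We write $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, $|\cdot|$ for the maximum norm and its induced matrix norm, and $\rho(\cdot)$ for the spectral radius. Also, $[a]_\pm=\max(\pm a,0)$. We use the Perron--Frobenius theorem and the comparison principle for linear Metzler systems \cite{SmithBook} without further comment.

\begin{definition}
Let $A=(a_{ij})\in\R^{n\times n}$ be nonzero, nonnegative and irreducible. It is \emph{diagonally symmetrizable} if $\pi_ia_{ij}=\pi_ja_{ji}$ for some $\pi\gg0$ and all $i,j$. Such a matrix is \emph{assortative} if it has no negative eigenvalue, and \emph{disassortative} if $\rho(A)$ is its only positive eigenvalue.
\end{definition}

For a diagonally symmetrizable $A$ we use the symmetric form
\[
\ip uv:=\sum_{i,j}\pi_ia_{ij}u_iv_j,\qquad \|u\|:=\ip uu^{1/2}\quad\text{whenever }\ip uu\ge0 .
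\]
If $\pi$ lists the group sizes and $u$ the infected fractions, then $\|u\|^2$ measures the contacts between infected individuals. We have $\|u\|>0$ for $u\gg0$. By Sylvester's law of inertia, the form is positive semidefinite when $A$ is assortative and has exactly one positive eigenvalue when $A$ is disassortative.

Mixing in shared venues is assortative, and so is proportionate mixing with additional contacts inside each group. Complete multipartite graphs, such as stars and two-sex networks, are disassortative. The uncorrelated degree-based mean-field model has rank one and belongs to both classes.

Given a $T$-periodic, piecewise continuous $w(t)\in[0,1]^n$, we let $\lambda(\beta)$ be the principal Floquet exponent of
\begin{equation}\label{eq:floquet}
\dot u=\beta\diag(w(t))Au .
\end{equation}
That is, $e^{T\lambda(\beta)}$ is the spectral radius of the transition matrix over one period. The exponent is continuous in $\beta$ and $w$. If $w$ is bounded away from zero, every positive solution lies between two positive multiples of $e^{\lambda(\beta)t}\mathbf 1$.

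\section{Networked SIS Mutation Model with Time-Varying Protection}\label{sec:model}

There are $n$ groups with a nonzero, nonnegative, irreducible contact matrix $A$. The fractions of group $i$ infected by $\Ht$ and by $\Lt$ are $x_i$ and $y_i$. The transmission rates satisfy
\[
\bH>\bL>0 .
\]
The recovery rates are $\gH,\gL>0$. The mutation rates are $\qhl\ge0$, from $\Ht$ to $\Lt$, and $\qlh\ge0$, from $\Lt$ to $\Ht$. We put $\dH:=\gH+\qhl$ and $\dL:=\gL+\qlh$.

A fraction $z_i(t)$ of the susceptible agents in group $i$ adopts protection, which multiplies their infection rate by $\alpha\in(0,1)$. A \emph{behavior} is any measurable function $z:[0,\infty)\to[0,1]^n$. With $w_i:=\alpha z_i+1-z_i$, the dynamics are
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=\bH D(t)Ax-\dH x+\qlh y,\\
\dot y&=\bL D(t)Ay-\dL y+\qhl x,
\end{aligned}
\end{equation}
where $D=\diag(d_i)$ is given by
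\begin{equation}\label{eq:D}
d_i(t)=w_i(t)\big(1-x_i(t)-y_i(t)\big).
\end{equation}
For $n=1$ and $A=1$ this is the model of \cite{MHS}. Throughout, initial states satisfy $x(0),y(0)\ge0$ and $x(0)+y(0)\le\mathbf 1$, and both $x(0)$ and $y(0)$ are nonzero.

\begin{lemma}\label{lem:pos}
For every behavior and every $t>0$, we have $x(t)\gg0$, $y(t)\gg0$ and $x(t)+y(t)\ll\mathbf 1$.
\end{lemma}

\begin{proof}
The vector field does not point outward on any face of the state space, which is therefore invariant. The susceptible fraction $S_i=1-x_i-y_i$ satisfies $\dot S_i\ge-cS_i+\min(\gH,\gL)(1-S_i)$ for some constant $c$, so it is positive for $t>0$. Also $x(t)\ge e^{-\dH t}x(0)\neq0$. On a compact subinterval of $(0,\infty)$ we have $\dot x\ge(c'A-\dH I)x$ with $c'>0$, and irreducibility gives $x\gg0$. The same argument applies to $y$.
\end{proof}

The well-mixed model is governed by the nondecreasing function
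\begin{equation}\label{eq:h}
h(r):=\kappa+\frac{\qlh}{\bH}\,r-\frac{\qhl}{\bL}\,\frac1r\quad(r>0),\qquad \kappa:=\frac{\dL}{\bL}-\frac{\dH}{\bH}.
\end{equation}
Indeed, for $n=1$ the term $D(t)$ cancels from the classical logarithmic combination of the two strains:
\begin{equation}\label{eq:volterra}
\frac{d}{dt}\Big(\frac{\ln y}{\bL}-\frac{\ln x}{\bH}\Big)=-h(y/x).
\end{equation}
We distinguish three regimes.
\begin{itemize}
\item \emph{$\Ht$ is dominant} if $\qhl=0$ and $\kappa>0$. This includes the case $\qhl=0$, $\bH/\gH>\bL/\gL$ of \cite[Section 5.2]{MHS}.
\item \emph{$\Lt$ is dominant} if $\qlh=0$ and $\kappa<0$. The inequality reads $\qhl>\bH\gL/\bL-\gH$, which is the threshold of \cite[Section 5.1]{MHS}.
\item The strains are \emph{balanced} if $\qhl+\qlh>0$ and $h$ has a zero $r^\star\in(0,\infty)$. Then $h$ is strictly increasing and $r^\star$ is unique. Bi-directional mutation always falls in this regime.
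\end{itemize}
Only the borderline case $\kappa=\qhl\qlh=0$ is left out. The next lemma shows that at equilibrium the network has no effect on the composition of the epidemic.

\begin{lemma}\label{lem:stat}
Let $z$ be constant.
\begin{enumerate}[(a)]
\item If the strains are balanced, every equilibrium with $x,y\neq0$ satisfies $y=r^\star x$. Such an equilibrium exists if $\rho(\diag(w)A)>\sigma:=(\gH+\gL r^\star)/(\bH+\bL r^\star)$.
\item If $\Ht$ is dominant, every stable equilibrium has $y=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(x,y)$ be an equilibrium with $x,y\ne0$, so that $x,y\gg0$. The equilibrium equations give
\[
h(y_i/x_i)=d_i\Big(\frac{(Ay)_i}{y_i}-\frac{(Ax)_i}{x_i}\Big).
\]
The right side is nonpositive where $y_i/x_i$ is largest and nonnegative where it is smallest. In the balanced regime this forces $y=r^\star x$.

Conversely, $h(r^\star)=0$ means $(\dH-\qlh r^\star)/\bH=(\dL-\qhl/r^\star)/\bL$, and the common value is $\sigma$. Hence $(x,r^\star x)$ is an equilibrium exactly when $u=(1+r^\star)x$ solves $w_i(1-u_i)(Au)_i=\sigma u_i$ for all $i$. This single-virus equation has a solution with $0\ll u\ll\mathbf 1$ when $\rho(\diag(w)A)>\sigma$ \cite{LY}.

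If $\Ht$ is dominant then $h>0$, so an equilibrium with $y\ne0$ has $x=0$. At such a point $\rho(DA)=\dL/\bL$. The linearization then has the eigenvalue $\bH\rho(DA)-\dH=\bH\kappa>0$.
\end{proof}

\section{Strain Composition under Bi-directional Mutation}\label{sec:bi}

\subsection{Comparison with the Well-Mixed Model}

On a network, $D(t)$ no longer cancels as it does in \eqref{eq:volterra}. We show that \eqref{eq:volterra} survives as an inequality once $y/x$ is replaced by a suitable effective ratio. Define
\[
p:=\frac{2\bH}{\bH-\bL},\qquad k:=p-2=\frac{2\bL}{\bH-\bL},\qquad\text{so that}\quad p\bL=k\bH .
\]

\begin{theorem}\label{thm:comp}
Let $A$ be assortative or disassortative. There is a positive, locally Lipschitz function $\hat r(x,y)$ of $x,y\gg0$, depending only on $A$ and $\bH/\bL$, with $\hat r(x,x)=1$ and $\hat r(ax,by)=(b/a)\hat r(x,y)$ for $a,b>0$, such that
\[
W(x,y):=\|x\|^2\,\hat r(x,y)^p
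\]
has the following property. Let $D(t)$ be any bounded, measurable, nonnegative diagonal matrix, let $\dH,\dL\in\R$ and $\qhl,\qlh\ge0$, and let $x,y\gg0$ solve \eqref{eq:sys}. Then, for almost every $t$:
\begin{enumerate}[(a)]
\item if $A$ is assortative, $\ \hat r\ge\|y\|/\|x\|\ $ and $\ \frac{d}{dt}\ln W\le-p\bL\,h(\hat r)$;
\item if $A$ is disassortative, $\ \hat r\le\|y\|/\|x\|\ $ and $\ \frac{d}{dt}\ln W\ge-p\bL\,h(\hat r)$.
\end{enumerate}
The bounds on $\hat r$ hold at every pair $x,y\gg0$.
\end{theorem}

\begin{proof}
Part (a) is proved in Appendix \ref{app:A} and part (b) in Appendix \ref{app:B}.
\end{proof}

We will use the bounds on $\hat r$ in the form
\begin{equation}\label{eq:holder}
\|y\|^p\le W\|x\|^k\ \ \text{(assortative)},\qquad \|y\|^p\ge W\|x\|^k\ \ \text{(disassortative)}.
\end{equation}

\begin{corollary}\label{cor:mono}
Let $D(t)$ be as in Theorem \ref{thm:comp}, and let $u_\beta$ solve $\dot u=\beta D(t)Au$ with $u(0)=u_0\gg0$. For every $t\ge0$, the quantity
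\[
\frac1\beta\ln\frac{\|u_\beta(t)\|}{\|u_0\|}
\]
is nondecreasing in $\beta>0$ if $A$ is assortative, and nonincreasing if $A$ is disassortative.
\end{corollary}

\begin{proof}
Take $x=u_{\bH}$ and $y=u_{\bL}$, with all other rates zero, so that $h\equiv0$. In the assortative case, $\|y(t)\|^p\|x(t)\|^{-k}\le W(t)\le W(0)=\|u_0\|^{p-k}$. Take logarithms and use $p\bL=k\bH$. In the disassortative case both inequalities are reversed.
\end{proof}

\begin{remark}\label{rem:static}
Letting $t\to\infty$ shows that $\lambda(\beta)/\beta$ has the same monotonicity. For a piecewise constant $w\gg0$, this quotient tends to $\rho(\diag(\bar w)A)$ as $\beta\to0$, where $\bar w$ is the time average. It tends to the time average of $\rho(\diag(w(t))A)$ as $\beta\to\infty$. Comparing the two limits recovers the convexity and concavity theorems for irreducible matrices in \cite{Friedland,Cairns,DDZ}.
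\end{remark}

\subsection{Peaks and Troughs of the Two Strains}

\begin{theorem}\label{thm:ratio}
Suppose the strains are balanced. For every behavior and every initial state:
\begin{enumerate}[(a)]
\item if $A$ is assortative, then $\displaystyle\limsup_{t\to\infty}\|y(t)\|\le r^\star\limsup_{t\to\infty}\|x(t)\|$;
\item if $A$ is disassortative, then $\displaystyle\liminf_{t\to\infty}\|y(t)\|\ge r^\star\liminf_{t\to\infty}\|x(t)\|$.
\end{enumerate}
Equality holds at every endemic equilibrium.
\end{theorem}

\begin{proof}
(a) Fix $m>\limsup\|x\|$ and $r>r^\star$. For large $t$, the inequality $W\ge m^2r^p$ implies $\hat r\ge r$, and hence $\frac d{dt}\ln W\le-p\bL h(r)<0$. Therefore $W\le m^2r^p$ for all sufficiently large $t$. By \eqref{eq:holder}, $\|y\|\le mr$ at these times. Now let $m$ and $r$ decrease to their lower bounds.

(b) We may assume $\liminf\|x\|>0$. Fix $0<m<\liminf\|x\|$ and $0<r<r^\star$. For large $t$, the inequality $W\le m^2r^p$ implies $\hat r\le r$, and hence $\frac d{dt}\ln W\ge-p\bL h(r)>0$. So eventually $W\ge m^2r^p$, and \eqref{eq:holder} gives $\|y\|\ge mr$.

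The last statement is Lemma \ref{lem:stat}(a).
\end{proof}

\begin{remark}
On an assortative network, no pattern of lockdowns or behavioral waves can raise the long-run peaks of $\Lt$, relative to those of $\Ht$, above the stationary ratio. On a disassortative network, none can lower the troughs of $\Lt$, relative to those of $\Ht$, below it.
\end{remark}

\section{Competitive Exclusion under Uni-directional Mutation}\label{sec:uni}

We now turn to the regimes in which one strain is dominant. The numbers $\bH>\bL$ and $\alpha\in(0,1)$ are arbitrary and fixed.

\begin{definition}
The network $A$ \emph{excludes $\Lt$} if $y(t)\to0$ for all recovery and mutation rates for which $\Ht$ is dominant, all behaviors and all initial states. It \emph{excludes $\Ht$} if, in the same sense, $x(t)\to0$ whenever $\Lt$ is dominant.
\end{definition}

Two lemmas supply the counterexamples.

\begin{lemma}\label{lem:pert}
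If $A$ is not assortative, there is a sinusoidal behavior of arbitrarily small amplitude for which $\lambda(\bH)/\bH<\lambda(\bL)/\bL$. If $A$ is not disassortative, there is one for which $\lambda(\bH)/\bH>\lambda(\bL)/\bL$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

\begin{lemma}\label{lem:thresh}
Consider a periodic, piecewise continuous behavior with $\lambda(\bH)<\dH$ and $\lambda(\bL)>\dL$. Then $y(t)\not\to0$ for every initial state. If $\qlh=0$, then also $x(t)\to0$. The same holds with the two strains exchanged.
\end{lemma}

\begin{proof}
We have $\dot x\le(\bH\diag(w)A-\dH I)x+\qlh y$, and the linear part is exponentially stable. So $x\to0$ if $\qlh=0$ or if $y\to0$. If $y\to0$, then for each $\varepsilon>0$ we eventually have $\dot y\ge((1-\varepsilon)\bL\diag(w)A-\dL I)y$. For small $\varepsilon$ this makes $y$ grow exponentially, which is a contradiction. The argument does not use the ordering of $\bH$ and $\bL$.
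\end{proof}

We now state the main theorem.

\begin{theorem}\label{thm:main}
Let $A$ be any nonzero, nonnegative, irreducible matrix.
\begin{enumerate}[(a)]
\item $A$ excludes $\Lt$ if and only if it is assortative.
\item $A$ excludes $\Ht$ if and only if it is disassortative.
\item $A$ has both properties if and only if it has rank one.
\end{enumerate}
When a property holds, the excluded strain decays exponentially. When it fails, there are rates in the corresponding regime and a sinusoidal behavior of arbitrarily small amplitude such that, from every initial state, the dominant strain dies out and the other strain does not.
\end{theorem}

\begin{proof}
\emph{Sufficiency in (a).} Let $A$ be assortative and $\Ht$ dominant, so that $h\ge\kappa>0$. Theorem \ref{thm:comp}(a) gives $W(t)\le W(1)e^{-p\bL\kappa(t-1)}$ for $t\ge1$. Since $x$ is bounded, \eqref{eq:holder} yields $\|y(t)\|=O(e^{-\bL\kappa t})$. The function $E=\sum_i\pi_iy_i^2$ satisfies $\dot E\le2\bL\|y\|^2-2\dL E$, because $d_i\le1$ and $\qhl=0$. Hence $y\to0$ exponentially.

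\emph{Sufficiency in (b).} Let $A$ be disassortative and $\Lt$ dominant, so that $h\le\kappa<0$. Now $W(t)\ge W(1)e^{p\bL|\kappa|(t-1)}$, and \eqref{eq:holder} yields $\|x(t)\|=O(e^{-\bH|\kappa|t})$. We conclude as before with $E=\sum_i\pi_ix_i^2$.

\emph{Necessity.} Suppose $A$ is not assortative, and take the behavior of Lemma \ref{lem:pert}. Both exponents are positive, so we can choose $\gH,\gL>0$ with
\[
\frac{\lambda(\bH)}{\bH}<\frac{\gH}{\bH}<\frac{\gL}{\bL}<\frac{\lambda(\bL)}{\bL}.
\]
Let $\qhl=0$ and $0\le\qlh<\lambda(\bL)-\gL$. Then $\Ht$ is dominant, and $\bH/\gH>\bL/\gL$. By Lemma \ref{lem:thresh}, $y\not\to0$ for each such $\qlh$, and $x\to0$ when $\qlh=0$. If $A$ is not disassortative, we exchange the strains in this argument.

\emph{Part (c).} A matrix in both classes is diagonalizable with a single nonzero eigenvalue, which is simple. It therefore has rank one. Conversely, an irreducible matrix of rank one equals $uv^\top$ with $u,v\gg0$. It is symmetrized by $\pi_i=v_i/u_i$, and all its eigenvalues other than $\rho(A)$ vanish.
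\end{proof}

\begin{remark}
Part (c) covers uncorrelated networks with arbitrary degree heterogeneity. At the other extreme, a network without self-loops has trace zero, so it is never assortative. On each such network, a small periodic variation of protection can sustain a strain that has the smaller transmission rate, has a slightly smaller reproduction number, and slowly loses hosts to its rival by mutation.
\end{remark}

Two further extensions are proposed in \cite{MHS}: mutation rates that depend on behavior, and protection whose effectiveness depends on the strain. The exclusion of $\Lt$ allows the first, and allows the second in one direction.

\begin{corollary}\label{cor:ext}
Let $A$ be assortative, $\qhl=0$ and $\bH/\gH>\bL/\gL$. Replace $\qlh$ by bounded measurable rates $q_i(t)\ge0$, and let the protection factors of the two strains satisfy $0<\alpha_\Lt\le\alpha_\Ht\le1$. Then $y(t)\to0$ exponentially for every behavior.
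\end{corollary}

\begin{proof}
See the end of Appendix \ref{app:A}.
\end{proof}

\section{Reversal of Exclusion under Game-Theoretic Protection Adoption}\label{sec:game}

The behaviors in Lemma \ref{lem:pert} are prescribed in advance. We now show that selfish agents facing constant costs can generate a reversal themselves. We use the payoffs of \cite{MHS}, with the local infection pressure in place of the global one. The gain from adopting protection in group $i$ is
\[
\Delta R_i=-C_i+(1-\alpha)\big(\rho_\Ht\bH(Ax)_i+\rho_\Lt\bL(Ay)_i\big),
\]
where $C_i>0$ is the cost of protection and $\rho_\Ht,\rho_\Lt>0$ are the losses upon infection. As in the simulations of \cite{MHS}, agents follow the Smith dynamics \cite{Sandholm}, here with a revision rate $\ell>0$:
\begin{equation}\label{eq:smith}
\dot z_i=\ell\big((1-z_i)[\Delta R_i]_+-z_i[\Delta R_i]_-\big).
\end{equation}
A \emph{stationary Nash equilibrium} (SNE) consists of a constant $z$ and a stable equilibrium of \eqref{eq:sys}--\eqref{eq:D} for that $z$, at which no agent gains by changing its action. By Lemma \ref{lem:stat}(b), strain $\Lt$ is absent from every SNE when $\Ht$ is dominant.

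\begin{theorem}\label{thm:smith}
Let $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\qhl=0$. Fix $\bH>\bL$, $\rho_\Ht$, $\rho_\Lt$, $\alpha$ and $\gL$ with $\alpha\bL^2>\gL^2$. There are costs $C_1,C_2>0$ with the following property. For every sufficiently large $\ell$, and every $\gH$ sufficiently close to $\gamma_0:=\bH\gL/\bL$ (depending on $\ell$), there are constants $\bar q,c,M>0$ and a nonempty open set of initial states on which the solutions of \eqref{eq:sys}, \eqref{eq:D} and \eqref{eq:smith} satisfy
\[
\min_iy_i(t)\ge c,\qquad |x(t)|\le M\big(e^{-ct}+\qlh\big)
\]
for all $t\ge0$ and all $\qlh\in[0,\bar q]$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:D}.
\end{proof}

\begin{remark}
Take $\gH$ slightly below $\gamma_0$. Then $\Ht$ has the larger transmission rate and the larger reproduction number, and any mutation is in its favor. Nevertheless $\Ht$ dies out if $\qlh=0$, and is confined to the level $O(\qlh)$ otherwise. The trajectories stay at a positive distance from every SNE. The mechanism is that group 1 reacts to the prevalence in group 2, which responds to the protection of group 1 only with a lag. The lag produces waves, and on a disassortative network waves favor the slower strain.
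\end{remark}

\section{An Exactly Solvable Example}\label{sec:example}

The counterexamples above have nearly equal reproduction numbers. When protection is very effective, a gap of any size can be overcome. Let $A=a\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and let the two groups take turns at full protection, each for a time $T$.

\begin{proposition}\label{prop:ex}
Let $\qlh=0$ and $\dH>\dL$, with $\bH>\bL$ arbitrary. There are $a,T>0$ such that, for all sufficiently small $\alpha$, this behavior gives $x(t)\to0$ and $y(t)\not\to0$ from every initial state.
\end{proposition}

\begin{proof}
For $\alpha=0$, the transition matrix of \eqref{eq:floquet} over the period $2T$ is $\left(\begin{smallmatrix}1&0\\b&1\end{smallmatrix}\right)\left(\begin{smallmatrix}1&b\\0&1\end{smallmatrix}\right)$ with $b=\beta aT$. It has determinant $1$ and trace $2+b^2$, so $\sinh(T\lambda(\beta))=\beta aT/2$. The hypotheses of Lemma \ref{lem:thresh} become
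\begin{equation}\label{eq:window}
\frac{\sinh(\dL T)}{\bL}<\frac{aT}2<\frac{\sinh(\dH T)}{\bH}.
\end{equation}
Since $\dH>\dL$, this interval is nonempty for large $T$, and we choose $a$ accordingly. The strict inequalities for $\lambda$ persist for small $\alpha>0$.
\end{proof}

As an illustration, take the rates $\bH=0.65$, $\bL=0.5$, $\gH=0.1$, $\gL=0.2$, $\qhl=0.13$ and $\qlh=0$ from the simulations of \cite{MHS}. The mutation rate is below the threshold $0.16$, and both strains coexist in those simulations. With $T=10$ and $a=1.5$, the three terms of \eqref{eq:window} are approximately $7.25$, $7.5$ and $7.60$. Hence alternating protection with small $\alpha$ eliminates $\Ht$ and leaves $\Lt$ in circulation.

\section{Conclusion}\label{sec:conc}

For two strains with a common contact matrix and group-independent rates, we determined the networks on which competitive exclusion withstands every pattern of protection that treats the strains alike. Variation in time can only help the faster strain on assortative networks and the slower strain on disassortative networks. On all other strongly connected networks it can help either. The same Lyapunov functions give sharp bounds under bi-directional mutation, and one of them shows that Smith learning can select a strain that no SNE contains.

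Several questions remain. Our bounds do not assert that the epidemic converges. We proved a reversal under Smith learning for one network, and we do not know which other networks allow it. It would also be useful to find, for a given network and a given $\alpha$, the largest gap in reproduction numbers that behavior can overcome.

\appendix

\section{Proof of Theorem \ref{thm:comp}(a)}\label{app:A}

Since $\ip{e_i}u=\pi_i(Au)_i$, the vector field of \eqref{eq:sys} is
\begin{equation}\label{eq:split}
\sum_i\frac{d_i}{\pi_i}f_i+(-\dH x,-\dL y)+\qhl\,(0,x)+\qlh\,(y,0),\qquad f_i:=\big(\bH\ip{e_i}xe_i,\ \bL\ip{e_i}ye_i\big).
\end{equation}
Write $W'[f]$ for the one-sided derivative of $W$ in the direction $f$. The homogeneity required of $\hat r$ means that $W(ax,by)=a^{-k}b^pW(x,y)$, which gives
\[
W'[(-\dH x,-\dL y)]=(k\dH-p\dL)W .
\]
Moreover,
\[
-p\bL h(\hat r)=k\dH-p\dL+\frac{p\qhl}{\hat r}-k\qlh\hat r .
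\]
We will construct a finite convex function $W$ on the open set $\{x,y\gg0\}$. Such a function is locally Lipschitz, and $W'[f]$ is sublinear in $f$. The differential inequality therefore follows once we show
\begin{equation}\label{eq:three}
W'[f_i]\le0,\qquad W'[(0,x)]\le\frac p{\hat r}W,\qquad W'[(y,0)]\le-k\hat rW .
\end{equation}

The construction integrates a squared distance to a cone along the line $x-rv$. This device is modeled on the $K$-method of interpolation \cite{BL} and on Frenkel's integral formula for relative entropy \cite{Frenkel}. We use no result from either source.

\medskip\noindent\textbf{Step 1: A constrained quadratic problem.} For $x,v\gg0$ and scalars $a,b>0$, define
\[
J(x,v):=\max_{u\in\R^n,\ u\le x}\big\{2\ip uv-\|u\|^2\big\},\qquad j(a,b):=\max_{t\le a}\{2tb-t^2\}=b^2-[b-a]_+^2 .
\]
Write $\diag(\pi)A=F^\top F$ with a real matrix $F$, and let $\mathcal K=\{Fm:m\ge0\}$, which is a closed convex cone. Then
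\[
J(x,v)=\|v\|^2-\dist^2(Fx-Fv,\mathcal K),
\]
where the distance is Euclidean. The squared distance to a closed convex set is convex and $C^1$, and its gradient is twice the residual of the projection. So the maximum is attained, $J$ is $C^1$, and $J$ is concave and nondecreasing in $x$. For any maximizer $u$,
\[
\partial_{x_i}J=2\ip{e_i}{v-u},\qquad\partial_{v_i}J=2\ip{e_i}u .
\]

Put $\xi=\ip{e_i}x>0$ and $\eta=\ip{e_i}v>0$. Since $u\le x$ and $A$ is nonnegative, $\ip{e_i}u\le\xi$. Since decreasing $u_i$ is feasible, optimality gives $\ip{e_i}u\le\eta$. As $\partial_aj=2[b-a]_+$ and $\partial_bj=2\min(a,b)$, we obtain
\begin{equation}\label{eq:Jder}
\partial_{x_i}J(x,v)\ge\partial_aj(\xi,\eta),\qquad\partial_{v_i}J(x,v)\le\partial_bj(\xi,\eta).
\end{equation}
We also have
\begin{equation}\label{eq:Jbd}
j\big(\|x\|,\ip xv/\|x\|\big)\le J(x,v)\le j\big(\|x\|,\|v\|\big).
\end{equation}
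For the lower bound, take $u=tx/\|x\|$ with $t\le\|x\|$. For the upper bound, let $u\le x$ and $t=\ip uv/\|v\|$. The Cauchy--Schwarz inequality gives $t\le\ip xv/\|v\|\le\|x\|$ and $\|u\|^2\ge t^2$.

\medskip\noindent\textbf{Step 2: Integration over scales.} Let $s=2\bL/(\bH+\bL)\in(0,1)$. Then
\[
s\bH=(2-s)\bL,\qquad s(p-1)=k,\qquad(2-s)(p-1)=p .
\]
With $c_s=s(1-s)(2-s)/2$, direct integration gives
\begin{equation}\label{eq:scalar}
c_s\int_0^\infty j(a,rb)\,r^{s-3}\,dr=a^sb^{2-s}.
\end{equation}
Define
\[
V(x,v):=c_s\int_0^\infty J(x,rv)\,r^{s-3}\,dr .
\]
If $rv\le x$, then $u=rv$ is optimal and $J(x,rv)=r^2\|v\|^2$. If $rv\ge x$, then $u=x$ is optimal and $J(x,rv)=2r\ip xv-\|x\|^2$. Hence the integral converges and may be differentiated under the integral sign.

The function $V$ is concave and nondecreasing in $x$. Since $J$ is homogeneous of degree two, a change of variable gives $V(ax,bv)=a^sb^{2-s}V(x,v)$. Integrating \eqref{eq:Jder} and \eqref{eq:Jbd}, and using \eqref{eq:scalar}, we find
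\begin{gather}
\partial_{x_i}V\ge s\,\xi^{s-1}\eta^{2-s},\qquad\partial_{v_i}V\le(2-s)\,\xi^s\eta^{1-s},\label{eq:Vder}\\
\frac{\ip xv^p}{\|x\|^2}\le V(x,v)^{p-1}\le\|x\|^k\|v\|^p .\label{eq:Vbd}
\end{gather}

\medskip\noindent\textbf{Step 3: The Lyapunov function.} Define
\begin{equation}\label{eq:Wdef}
W(x,y):=\sup_{v\gg0}\big\{p\ip yv-(p-1)V(x,v)\big\}=\sup_{v\gg0}\frac{\ip yv^p}{V(x,v)^{p-1}},
\end{equation}
where the equality follows by optimizing over the scale of $v$. The first expression shows that $W$ is jointly convex, nonincreasing in $x$ and nondecreasing in $y$. The second shows that $W(ax,by)=a^{-k}b^pW(x,y)$.

Taking $v=y$ and using the upper bound in \eqref{eq:Vbd} gives $W\ge\|y\|^p\|x\|^{-k}$. The lower bound in \eqref{eq:Vbd} gives $W(x,x)\le\|x\|^2$, and hence $W(x,x)=\|x\|^2$. Every $y$ lies below a multiple of $x$, so $W$ is finite. Therefore $\hat r:=(W/\|x\|^2)^{1/p}$ has the stated normalization and homogeneity, and $\hat r\ge\|y\|/\|x\|$.

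\medskip\noindent\textbf{Step 4: Transmission.} Let $(x(t),y(t))$ follow the vector field $f_i$ on $[0,\tau]$. Given $v(\tau)\gg0$, solve $\dot v=-\bL\ip{e_i}ve_i$ backward in time. Then $v\gg0$ on $[0,\tau]$, and $\ip yv$ is constant. By \eqref{eq:Vder},
\[
\frac d{dt}V(x,v)=\bH\xi\,\partial_{x_i}V-\bL\eta\,\partial_{v_i}V\ge\big(s\bH-(2-s)\bL\big)\xi^s\eta^{2-s}=0 .
\]
So the quotient in \eqref{eq:Wdef} at time $\tau$ is at most its value at time $0$, which is at most $W(x(0),y(0))$. Taking the supremum over $v(\tau)$ shows that $W$ does not increase. Thus $W'[f_i]\le0$.

\medskip\noindent\textbf{Step 5: Mutation.} By convexity and the bound $\|y\|\le\hat r\|x\|$,
\begin{align*}
W'[(0,\hat rx-y)]&\le W(x,\hat rx)-W(x,y)=\hat r^p\|x\|^2-W=0,\\
W'[(y/\hat r-x,0)]&\le W(y/\hat r,y)-W(x,y)=\hat r^k\|y\|^2-W\le0 .
\end{align*}
Homogeneity gives $W'[(0,y)]=pW$ and $W'[(x,0)]=-kW$. By sublinearity, $W'[(0,\hat rx)]\le pW$ and $W'[(y/\hat r,0)]\le-kW$. This proves \eqref{eq:three}. \qed

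\begin{proof}[Proof of Corollary \ref{cor:ext}]
The vector field is the sum of two parts. One is the field \eqref{eq:split} with no mutation and with $\alpha=\alpha_\Lt$. The other has a nonnegative $x$-component and a nonpositive $y$-component, so $W'$ is nonpositive on it by Step 3. Hence $\frac d{dt}\ln W\le-p\bL(\gL/\bL-\gH/\bH)<0$. We conclude as in the proof of Theorem \ref{thm:main}(a).
\end{proof}

\section{Proof of Theorem \ref{thm:comp}(b)}\label{app:B}

The form has only one positive eigenvalue, so the Gram matrix of two vectors $x,y\gg0$ cannot be positive definite. Hence $\ip xy\ge\|x\|\|y\|$, and we may define $\theta\ge0$ by
\[
\chi:=\cosh\theta:=\frac{\ip xy}{\|x\|\|y\|}.
\]
Put
\[
r:=\frac{\|y\|}{\|x\|},\qquad\hat r:=r\,(\cosh k\theta)^{-1/k}\le r .
\]
This function has the stated normalization and homogeneity, and
\[
\ln W=p\ln\|y\|-k\ln\|x\|-p\,g(\chi),\qquad g(\cosh\theta):=k^{-1}\ln\cosh k\theta .
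\]
The function $g$ is $C^1$ on $[1,\infty)$, with $g'=\tanh(k\theta)/\sinh\theta$ and $g'(1)=k$. So $W$ is $C^1$. By \eqref{eq:split}, it suffices to prove the three inequalities \eqref{eq:three} with their directions reversed.

\medskip\noindent\textbf{Step 1: Transmission.} The field $f_i$ is a positive multiple of $(p\ip{e_i}xe_i,\ k\ip{e_i}ye_i)$, and primes in this step denote derivatives along the latter. With $\xi=\ip{e_i}x/\|x\|$ and $\zeta=\ip{e_i}y/\|y\|$, we have
\[
(\ln\|x\|)'=p\xi^2,\qquad(\ln\|y\|)'=k\zeta^2,\qquad\chi'=(p+k)\xi\zeta-\chi(p\xi^2+k\zeta^2).
\]
Set $m:=k/g'-\chi$. Using $p=k+2$, we obtain
\[
\frac{(\ln W)'}{p\,g'}=\big((k+1)\chi-m\big)\xi^2-2(k+1)\xi\zeta+\big((k+1)\chi+m\big)\zeta^2 .
\]
If $\theta=0$, then $m=0$ and the right side is $(k+1)(\xi-\zeta)^2\ge0$.

If $\theta>0$, then $m=(k\coth k\theta-\coth\theta)\sinh\theta$. Since $0<\coth t-1/t<1$ for $t>0$, we have $|m|<(k+1)\sinh\theta$. The quadratic form has positive trace and determinant $(k+1)^2\sinh^2\theta-m^2>0$, so it is positive definite. As $\xi,\zeta>0$, we conclude that
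\begin{equation}\label{eq:strict}
W'[f_i]\ge0,\quad\text{with strict inequality when }\theta>0 .
\end{equation}

\medskip\noindent\textbf{Step 2: Mutation.} Since $\ln\cosh$ is convex and vanishes at zero,
\begin{equation}\label{eq:cosh}
t\mapsto(\cosh t\theta)^{1/t}\quad\text{is nondecreasing on }(0,\infty).
\end{equation}
Along $(0,x)$ we have $(\ln\|y\|)'=\chi/r$ and $\chi'=-\sinh^2\theta/r$. By \eqref{eq:cosh},
\[
(\ln W)'=\frac pr\big(\cosh\theta+\sinh\theta\tanh k\theta\big)=\frac pr\,\frac{\cosh((k+1)\theta)}{\cosh k\theta}\ge\frac pr(\cosh k\theta)^{1/k}=\frac p{\hat r}.
\]
Along $(y,0)$ we have $(\ln\|x\|)'=r\chi$ and $\chi'=-r\sinh^2\theta$. Hence
\[
(\ln W)'=-krG,\qquad G:=\cosh\theta-\frac pk\sinh\theta\tanh k\theta .
\]
It remains to show that $G\le(\cosh k\theta)^{-1/k}$. If $k\ge1$, then $p/k\ge1$ gives $G\le\cosh((k-1)\theta)/\cosh k\theta$, and \eqref{eq:cosh} gives the bound. If $k<1$, then $\tanh k\theta\ge k\tanh\theta$ by concavity. So $G\le\cosh\theta-\sinh\theta\tanh\theta=1/\cosh\theta$, and \eqref{eq:cosh} gives the bound again. \qed

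\section{Proof of Lemma \ref{lem:pert}}\label{app:C}

Let $\psi\gg0$ be the Perron vector of $A$. The matrix $P_{ij}=a_{ij}\psi_j/(\rho(A)\psi_i)$ is stochastic and irreducible. Let $\nu$ be its stationary distribution, and put $(f,g)_\nu=\sum_i\nu_i\bar f_ig_i$. Fix $w_0\in(\alpha,1)$, $\omega>0$ and $\eta\in\mathbb C^n$, and consider
\[
w(t)=w_0\big(\mathbf 1+\varepsilon E(t)\big),\qquad E(t)=2\operatorname{Re}(\eta e^{\mathrm i\omega t}).
\]
For small $\varepsilon$ this comes from a behavior.

Let $b=\beta w_0\rho(A)$ and $\Lambda=\lambda(\beta)/b$. After conjugation by $\diag(\psi)$, the periodic Floquet eigenfunction $\phi$ of \eqref{eq:floquet} satisfies
\[
b^{-1}\dot\phi+\Lambda\phi=\big(I+\varepsilon\diag(E)\big)P\phi .
\]
The Perron root of the period map is simple. Hence $\Lambda=1+\varepsilon\Lambda_1+\varepsilon^2\Lambda_2+\cdots$ and $\phi=\mathbf 1+\varepsilon\phi_1+\cdots$ are analytic in $\varepsilon$.

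At first order, $b^{-1}\dot\phi_1+(I-P)\phi_1+\Lambda_1\mathbf 1=E$. Applying $\nu^\top$ and averaging in time gives $\Lambda_1=0$. With $\Omega=\omega/b$, the periodic solutions are
\[
\phi_1=2\operatorname{Re}\big(e^{\mathrm i\omega t}((1+\mathrm i\Omega)I-P)^{-1}\eta\big)+\text{const}\cdot\mathbf 1 .
\]
The same averaging at second order gives
\begin{equation}\label{eq:L2}
\Lambda_2(\beta)=2\operatorname{Re}\big(\eta,\ P((1+\mathrm i\Omega)I-P)^{-1}\eta\big)_\nu .
\end{equation}
If $\Lambda_2(\bH)\ne\Lambda_2(\bL)$, then for small $\varepsilon\neq0$ the difference $\lambda(\bH)/\bH-\lambda(\bL)/\bL$ has the sign of $\Lambda_2(\bH)-\Lambda_2(\bL)$.

\medskip\noindent\textbf{Case 1: $A$ is not diagonally symmetrizable.} There is a pair with $\nu_iP_{ij}\ne\nu_jP_{ji}$, since otherwise $\pi_i=\nu_i/\psi_i^2$ would symmetrize $A$. Take $\eta=e_i\pm\mathrm ie_j$. As $\omega\to\infty$, \eqref{eq:L2} becomes
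\[
\Lambda_2(\beta)=\pm\frac{2b}\omega\big(\nu_iP_{ij}-\nu_jP_{ji}\big)+O(\omega^{-2}).
\]
For large $\omega$, the two choices of $\eta$ give the two signs of $\Lambda_2(\bH)-\Lambda_2(\bL)$.

\medskip\noindent\textbf{Case 2: $A$ is diagonally symmetrizable.} The eigenvalues of $P$ are real. If $A$ is not assortative, $P$ has an eigenvalue $\mu<0$. If $A$ is not disassortative, $P$ has an eigenvalue $\mu\in(0,1)$. For a corresponding real eigenvector $\eta$,
\[
\Lambda_2(\beta)=2(\eta,\eta)_\nu\,\frac{\mu(1-\mu)}{(1-\mu)^2+\Omega^2}.
\]
Since $\Omega$ decreases with $\beta$, the difference $\Lambda_2(\bH)-\Lambda_2(\bL)$ has the sign of $\mu$. \qed

\section{Proof of Theorem \ref{thm:smith}}\label{app:D}

We find a trapping region without equilibria for strain $\Lt$ alone, and then show that $\Ht$ cannot invade it. The sign argument in Step 2 is the classical one for negative feedback loops \cite{HTW,SmithBook}.

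\medskip\noindent\textbf{Step 1: The reduced system.} Choose $C_2>\rho_\Ht\bH+\rho_\Lt\bL$. Then $\Delta R_2<0$ everywhere, so $z_2$ is nonincreasing. For $\qlh=0$ the set $\{x=0,\ z_2=0\}$ is invariant. On it, writing $w=w_1$,
\[
\dot y_1=\bL w(1-y_1)y_2-\gL y_1,\qquad\dot y_2=\bL(1-y_2)y_1-\gL y_2 .
\]
Let $R=\bL/\gL$, so that $\alpha R^2>1$. For each constant $w\in[\alpha,1]$ there is a unique positive equilibrium. Its second component is $(wR^2-1)/(wR(R+1))$, which is strictly increasing in $w$.

Let $y^\star$ be this equilibrium for $w^\star=(1+\alpha)/2$, and choose $C_1=(1-\alpha)\rho_\Lt\bL y_2^\star$. With $L=\ell(1-\alpha)\rho_\Lt\bL$, equation \eqref{eq:smith} becomes
\[
\dot w=-K\,(y_2-y_2^\star),\qquad K:=\begin{cases}L(w-\alpha),&y_2>y_2^\star,\\ K^\star:=L(1-\alpha)/2,&y_2=y_2^\star,\\ L(1-w),&y_2<y_2^\star.\end{cases}
\]
At an equilibrium with $y\gg0$, the inequality $y_2>y_2^\star$ would force $w=\alpha$, and $y_2<y_2^\star$ would force $w=1$. Both contradict the monotonicity above. So $(w^\star,y^\star)$ is the only equilibrium with $y\gg0$.

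Fix $\bar y\in(R/(R+1),1)$ and a small $\varepsilon>0$, and let
\[
\mathcal B=[\alpha,1]\times[\varepsilon\sqrt\alpha,\bar y]\times[\varepsilon,\bar y].
\]
Since $\sqrt\alpha R>1$, the vector field points strictly inward on the four faces that bound $y$. Thus $\mathcal B$ is forward invariant, and it contains $(w^\star,y^\star)$. Interiors below are relative to $[\alpha,1]\times\R^2$.

\medskip\noindent\textbf{Step 2: A trapping region.} In the coordinates $u=(w-w^\star,\ y_1^\star-y_1,\ y_2-y_2^\star)$, the reduced system is exactly $\dot u=-Nu$, where
\[
N=\begin{pmatrix}0&0&K\\ \bL(1-y_1^\star)y_2^\star&\gL+\bL wy_2&\bL(1-y_1^\star)w\\ 0&\bL(1-y_2^\star)&\gL+\bL y_1\end{pmatrix}\ge0 .
\]
We have $N=N^\star+O(|u|)$, where $N^\star=(n_{ij})$ is the value at $u=0$ and is irreducible. The characteristic polynomial of $-N^\star$ is
\[
\mu\big((\mu+n_{22})(\mu+n_{33})-n_{23}n_{32}\big)+K^\star n_{21}n_{32}.
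\]
As $\ell\to\infty$, its roots divided by $(K^\star n_{21}n_{32})^{1/3}$ tend to the cube roots of $-1$. Fix any $\ell$ so large that two roots have positive real part. The third is $-\rho(N^\star)$, and its eigenvector is strictly positive.

Let $\mathcal T$ be the compact set of points of $\mathcal B$ at which neither $u\gg0$ nor $u\ll0$. We claim that if $u(0)\in\mathcal T\setminus\{0\}$, then neither $u(t)\ge0$ nor $u(t)\le0$ holds for any $t>0$. Note first that $u(t)\neq0$. Suppose $u(t)\ge0$. In reversed time the equation is $u'=Nu$, so $u\ge0$ on $[0,t]$. On that interval $K\ge K^\star$, so $N$ dominates a fixed irreducible nonnegative matrix. Hence $u(0)\gg0$, which is a contradiction. The case $u(t)\le0$ is the same, since $K\ge K^\star$ there too.

The closed cone on which neither $u\gg0$ nor $u\ll0$ meets the stable line of $-N^\star$ only at the origin. So there is $T_0>0$ with $|e^{-N^\star T_0}u|\ge3|u|$ on this cone. As $u(T_0)=e^{-N^\star T_0}u(0)+O(|u(0)|^2)$, there is a small $\varepsilon_0>0$ such that $|u(T_0)|\ge2|u(0)|$ on $\mathcal T\cap\{|u|\le\varepsilon_0\}$. By compactness, there is $\varepsilon_1\in(0,\varepsilon_0)$ such that $|u(T_0)|>\varepsilon_1$ on $\mathcal T\cap\{|u|\ge\varepsilon_0\}$. Therefore the time-$T_0$ map sends the nonempty compact set
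\[
\mathcal N:=\mathcal T\cap\{|u|\ge\varepsilon_1\}
\]
into its interior. The set $\mathcal N$ contains no equilibrium.

No trajectory starting in $\mathcal N$ has $y_1/y_2$ constant for all $t\ge0$. Otherwise $y_2$ would solve an autonomous scalar equation, so $y$ would converge and $\dot y\to0$. The equation for $\dot y_1$ would then make $w$ converge. The limit would be an equilibrium in $\mathcal N$.

\medskip\noindent\textbf{Step 3: Strain $\Ht$ cannot invade.} Along a trajectory starting in $\mathcal N$, let $D=\diag(w(1-y_1),\,1-y_2)$. Its diagonal entries lie in $[d_0,1]$, where $d_0=\alpha(1-\bar y)$. Let $\tilde x\gg0$ solve
\begin{equation}\label{eq:invade}
\dot{\tilde x}=\bH D(t)A\tilde x-\gamma_0\tilde x .
\end{equation}
The pair $(\tilde x,y)$ solves \eqref{eq:sys} with $h\equiv0$. By Appendix \ref{app:B} and \eqref{eq:strict}, $W(\tilde x,y)$ is nondecreasing, and its derivative is positive whenever $\theta>0$. For this $A$, $\theta=0$ holds exactly when $\tilde x$ and $y$ are parallel.

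The ratios $\tilde x_1/\tilde x_2$ and $y_1/y_2$ solve $\dot r=\beta(d_1-d_2r^2)$ with $\beta=\bH$ and $\beta=\bL$, respectively. If they agreed for all $t\ge0$ they would be constant, which Step 2 rules out. Hence $W(t)>W(0)$ for large $t$. The same equation shows that $\tilde x_1/\tilde x_2$ stays in $\mathcal I=[d_0^{1/2},d_0^{-1/2}]$ if it starts there.

By homogeneity, $W(t)/W(0)$ is a continuous function of the initial point in the compact set $\mathcal N\times\mathcal I$. It is nondecreasing in $t$ and eventually exceeds $1$ at each point. So there are a multiple $T_1$ of $T_0$ and $g_0>1$ with $W(T_1)\ge g_0W(0)$ on $\mathcal N\times\mathcal I$. This set is mapped into itself at time $T_1$, so $W(jT_1)\ge g_0^jW(0)$ for all integers $j\ge0$.

Take $\tilde x(0)=\mathbf 1$. By \eqref{eq:holder}, $\|\tilde x(jT_1)\|\to0$ uniformly on $\mathcal N$. With $\pi=\mathbf 1$ we have $\|\tilde x\|^2=2\tilde x_1\tilde x_2$. Since $\tilde x_1/\tilde x_2\in\mathcal I$, it follows that $|\tilde x(jT_1)|\to0$ uniformly as well. The transition matrix of \eqref{eq:invade} is nonnegative, so its norm equals $|\tilde x|$. Hence this norm is at most $1/4$ on $\mathcal N$ at some multiple $T$ of $T_1$. Now fix any $\gH>0$ with $e^{|\gH-\gamma_0|T}\le4/3$. With $\gH$ in place of $\gamma_0$, the norm is at most $1/3$.

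\medskip\noindent\textbf{Step 4: The full system.} Let $(w_1,y)(0)\in\mathcal N$, and let $|x(0)|$, $z_2(0)$ and $\qlh$ be at most $\varepsilon_2$. The vector field is Lipschitz in the state and in $\qlh$, and $\mathcal N$ is compact. So for a sufficiently small $\varepsilon_2\in(0,1-\bar y)$, continuous dependence gives the following:
\begin{itemize}
\item $(w_1,y)(T)\in\mathcal N$;
\item $y_i(t)\ge\varepsilon\sqrt\alpha/2$ for $t\in[0,T]$ and $i=1,2$;
\item the transition matrix of $\bH D(t)A-\gH I$ over $[0,T]$, with $D$ given by \eqref{eq:D}, has norm at most $1/2$.
\end{itemize}
Consequently $|x(T)|\le\frac12|x(0)|+M_0\qlh$ with $M_0=Te^{\bH T}$, and also $z_2(T)\le z_2(0)$. For $\qlh\le\bar q:=\varepsilon_2\min(1,1/(2M_0))$, the hypotheses of this step hold again at time $T$. By induction, the lower bound on $y$ holds for all $t\ge0$, and
\[
|x(jT)|\le2^{-j}|x(0)|+2M_0\qlh .
\]
Between these times, $|x(jT+t)|\le e^{\bH T}|x(jT)|+M_0\qlh$. The initial states considered form a set with nonempty interior, which completes the proof. \qed

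\end{document}
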